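\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\gw}{\mathrm{GW}}
\newcommand{\gwp}{\mathrm{gw}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Lower Bounds for the Gromov-Wasserstein Moment Hierarchy: Homogeneous Manifolds and Topological Obstructions}
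\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Gromov-Wasserstein (GW) distance compares metric measure spaces through a non-convex quadratic problem over couplings. Tran, Nguyen and Soh introduced a moment sum-of-squares (SOS) hierarchy for continuous spaces whose levels are pseudo-metrics converging to this distance. We show that no level approximates the distance within a constant factor, even on homogeneous manifolds of dimension three. This holds for geodesic distances with exponents $p>4$, $q=1$, and for Euclidean distances with $p=q=2$.

The obstructions are topological. First, every level $r$ matches $\RP^2\times S^1$ with $(S^2\times S^1)/\pm$ up to an error $O_r(1/L)$ in all distances, where $L\ge2$ is the radius of $S^2$, although these manifolds have injectivity radius $\pi$ and different fundamental groups. Second, for even $n$, level $r$ has a solution on the round sphere $S^n$ that preserves distances and moves every point by a right angle if and only if $4r\le n$. No isometry does this. Third, for even $n$, $p\ge2$ and $q=1$, we give a family of pairs of homogeneous $(n+1)$-manifolds, one orientable and one not, on which the approximation ratio is unbounded up to level $n/4$ and bounded from level $3n+5$ on.
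\end{abstract}

\section{Introduction}

Optimal transport compares two distributions by the cost of moving one onto the other. When the distributions live in unrelated spaces, as two shapes or two data manifolds often do, one can instead ask how much a matching distorts pairwise distances. This leads to the Gromov-Wasserstein (GW) problem \cite{Mem11}.

Let $\bbX=(\cX,d_\cX,\mu)$ and $\bbY=(\cY,d_\cY,\nu)$ be compact metric spaces with Borel probability measures, and write $z=(x,y)$ for a point of $\cX\times\cY$. For $p,q\ge1$ set
\begin{equation}\label{eq:gw}
\gwp_{p,q}(\bbX,\bbY):=\inf_{\gamma\in\Pi(\mu,\nu)}\iint\big|d_\cX(x_1,x_2)^q-d_\cY(y_1,y_2)^q\big|^p\,d\gamma(z_1)\,d\gamma(z_2),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings. The GW distance is $\gw_{p,q}:=\gwp_{p,q}^{1/p}$. It is NP-hard to compute \cite{BGP26,Soh26}, but semidefinite relaxations often solve small instances exactly \cite{CNKS24,TNS25a}.

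\subsection{The Continuous GW problem and the Moment-SOS hierarchy}

Tran, Nguyen and Soh \cite{TNS25b} extend these relaxations to continuous spaces. At level $r$ the variable is a probability measure $\bP$ on $(\cX\times\cY)^{2r}$, which stands in for $\gamma^{\otimes2r}$. We write $\bP\in\Pi_r(\mu,\nu)$ if it satisfies three conditions.
\begin{description}
\item[(Sym)] $\bP$ is invariant under permutations of $z_1,\dots,z_{2r}$.
\item[(Mar)] The point $x_1$ has law $\mu$ and is independent of $(z_2,\dots,z_{2r})$. The same holds for $y_1$ and $\nu$.
\item[(PSD+)] For $0\le t\le r$ and all bounded measurable $f$ and $g\ge0$,
\[
\int f(z_1,\dots,z_t)\,f(z_{t+1},\dots,z_{2t})\,g(z_{2t+1},\dots,z_{2r})\,d\bP\ge0.
\]
\end{description}
Integrating the cost in \eqref{eq:gw} against $\bP$ and minimizing over $\Pi_r(\mu,\nu)$ defines $\gwp^{(r)}_{p,q}$, with $p$-th root $\gw^{(r)}_{p,q}$. Since $\gamma^{\otimes2r}$ is feasible, $\gw^{(r)}_{p,q}\le\gw_{p,q}$.

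The main results of \cite{TNS25b} include that $\gw^{(r)}_{p,q}$ is a pseudo-metric and that it converges to $\gw_{p,q}$ for each pair of spaces. How far can this be improved? On arbitrary finite spaces little more can be expected, because they encode graph isomorphism. The continuous hierarchy, however, also applies to smooth and highly symmetric spaces. On these one might hope that some fixed level is comparable to the GW distance, that a feasible solution of small distortion forces the spaces to have the same topology, or that an optimal solution describes optimal couplings.

\subsection{Our contributions}

We give counterexamples to all three statements. Apart from the round sphere, the spaces are the two quotients $\RP^b\times S^n$ and $(S^b\times S^n)/\pm$. An odd continuous map $S^b\to O(n+1)$ would identify them. We choose $b$ and $n$ so that no such map exists, and construct feasible solutions that behave as if one did.

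In Section \ref{sec:odd} we take $(b,n)=(2,1)$, where the obstruction is the Borsuk-Ulam theorem. When $S^2$ has radius $L\ge2$, every level $r$ has a feasible solution that distorts geodesic distances by $O_r(1/L)$ almost surely. For a coupling, the largest distortion is bounded below by an absolute constant. We deduce that $\gw_{p,1}/\gw^{(r)}_{p,1}$ grows at least like $L^{1-4/p}$ for each $r$ and each $p>4$. In Section \ref{sec:euclid} we embed the same manifolds in Euclidean space as group orbits, and prove that the ratio is unbounded at every level for $p=q=2$.

In Section \ref{sec:complex} we imitate a complex structure on $\RR^{n+1}$ for even $n$. This gives optimal solutions on the round sphere $S^n$ whose transportation plan is not a mixture of optimal couplings. The imitation is possible exactly when $4r\le n$. In Section \ref{sec:orient} we apply it with $b=1$, where the obstruction is orientability. For $p\ge2$ and $q=1$, the first level with a bounded ratio on this family lies between $n/4$ and $3n+5$.

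{\bf Related work.} The closest known lower bounds concern graph isomorphism. Constructions in the style of \cite{CFI92} defeat linearly many levels of the Lasserre hierarchy \cite{OWWZ14}; see also \cite{RS24,DGNN26}. They yield finite spaces with $\gw^{(r)}_{p,q}=0<\gw_{p,q}$. Thickening such graphs into tubes produces manifolds with a large ratio. Those manifolds are not homogeneous, their topology changes with $r$, and the resulting bound on the distortion is of the order of the width of the tubes. We are not aware of earlier lower bounds for this hierarchy on homogeneous manifolds, or with distortion far below the injectivity radius.

We borrow several ideas. Section \ref{sec:odd} starts from Grigoriev's lower bound for Tseitin formulas \cite{Gri01}. Encoding a parity argument in a two-dimensional Borsuk-Ulam problem is also the idea behind the PPA-completeness of Tucker's lemma \cite{ABB20}. The logarithm in Section \ref{sec:euclid} is the energy of a vortex, as in \cite{BBH94}. Section \ref{sec:complex} is an analog, for the orthogonal group, of the MOD 2 principle, and it follows Potechin's strategy of combining symmetry with interpolation in the size parameter \cite{Pot19}. Kunisky and Yu \cite{KY26} study the SOS complexity of linear-algebraic principles. Our setting requires more than a pseudo-expectation of bounded degree: we need a probability measure, and positivity against test functions of every degree.

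\subsection{Notation and Outline}

We write $S^n$ for the unit sphere in $\RR^{n+1}$ and $\angle$ for its geodesic distance, and we identify $S^1$ with the unit complex numbers. Manifolds carry their normalized volume. The {\em distortion} of $(z_1,z_2)$ is $|d_\cX(x_1,x_2)-d_\cY(y_1,y_2)|$. The letters $c,C$ denote positive constants that may change from line to line. We do not normalize diameters, since rescaling both spaces by the same factor does not affect the ratios we study.

Section \ref{sec:spaces} describes the spaces. Sections \ref{sec:odd} and \ref{sec:euclid} can then be read independently of Sections \ref{sec:complex} and \ref{sec:orient}.

\section{Two Quotients of a Product of Spheres}\label{sec:spaces}

For $b,n\ge1$ let
\[
\cX^{b,n}:=(S^b\times S^n)/\{(u,\xi)\sim(-u,\xi)\},\qquad
\cY^{b,n}:=(S^b\times S^n)/\{(u,\eta)\sim(-u,-\eta)\}.
\]
We denote classes by square brackets. The group $O(b+1)\times O(n+1)$ acts transitively on both spaces, with invariant probability measures $\mu$ and $\nu$.

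Give $S^b$ radius $L\ge2$ and $S^n$ radius one. We write $\bbX_L^{b,n}$ and $\bbY_L^{b,n}$ for the resulting Riemannian quotients. Their distances are
\begin{align*}
d_\cX([u,\xi],[u',\xi'])&=\min_\pm\sqrt{L^2\angle(u,\pm u')^2+\angle(\xi,\xi')^2},\\
d_\cY([u,\eta],[u',\eta'])&=\min_\pm\sqrt{L^2\angle(u,\pm u')^2+\angle(\eta,\pm\eta')^2}.
\end{align*}
The two manifolds are locally isometric, with sectional curvatures in $[0,1]$ and injectivity radius $\pi$.

\begin{definition}
A measure $\bP\in\Pi_r(\mu,\nu)$ is {\em $\kappa$-fibered} if, almost surely, $z_1=([u,\xi],[u,\eta])$ and $z_2=([u',\xi'],[u',\eta'])$, where
\begin{equation}\label{eq:fibered}
|\angle(\eta,\pm\eta')-\angle(\xi,\xi')|\le\kappa\,\angle(u,\pm u')\qquad\text{for both signs.}
\end{equation}
\end{definition}

This property does not depend on $L$ or on the representatives.

\begin{lemma}\label{lem:fibered}
If $\bP$ is $\kappa$-fibered, then its distortion on $\bbX_L^{b,n}$ and $\bbY_L^{b,n}$ is almost surely at most $\pi\kappa/L$.
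\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:fibered}]
Fix a sign and put $s=L\angle(u,\pm u')$. If $s=0$, the two square roots above agree. Otherwise $\alpha\mapsto\sqrt{s^2+\alpha^2}$ has derivative at most $\pi/s$ on $[0,\pi]$, so they differ by at most $(\pi/s)(\kappa s/L)$. Now minimize over the sign.
\end{proof}

\section{From Parity to Odd Maps}\label{sec:odd}

In this section $(b,n)=(2,1)$. The main result is that one family of pairs defeats every level.

\begin{theorem}\label{thm:three}
For each $r$ there are a constant $\kappa_r$ and a measure in $\Pi_r(\mu,\nu)$ whose distortion on $\bbX_L^{2,1}$ and $\bbY_L^{2,1}$ is almost surely at most $\pi\kappa_r/L$. Moreover, for an absolute constant $c>0$, all $L\ge2$ and all $p\ge1$,
\[
\gw^{(r)}_{p,1}(\bbX_L^{2,1},\bbY_L^{2,1})\le\frac{\pi\kappa_r}{L},\qquad
\gw_{p,1}(\bbX_L^{2,1},\bbY_L^{2,1})\ge cL^{-4/p}.
\]
In particular, for $p>4$ no level is within a constant factor of $\gw_{p,1}$ on this family.
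\end{theorem}

\subsection{The feasible solution}

Let $(V,E)$ be a graph. We say that $\omega\in\{0,1\}^E$ {\em violates} a vertex $v$ if $\sum_{e\ni v}\omega_e$ is even. If $|V|$ is odd, every $\omega$ violates some vertex. The SOS lower bound for Tseitin formulas on expanders has the following dual form.

\begin{proposition}[\cite{Gri01}]\label{prop:tseitin}
There is a constant $k_0$ with the following property. For every $D$ there are a simple $k_0$-regular graph with $|V|$ odd and a linear functional $\pE$ on real functions on $\{0,1\}^E$ such that $\pE[1]=1$, $\pE[F^2]\ge0$ whenever $\deg F\le D$, and $\pE[\mathbf 1\{\omega\text{ violates }v\}]=0$ for every $v$.
\end{proposition}

The next lemma turns each $\omega$ into an odd map that is singular only at violated vertices. Put $D_0:=k_0(k_0+1)$.

\begin{lemma}\label{lem:odd}
Let $(V,E)$ be a simple $k_0$-regular graph with $|V|$ odd. There are disjoint sets $U_v=-U_v\subset S^2$ for $v\in V$, a constant $\kappa$, and odd Borel maps $w_\omega:S^2\to S^1$ for $\omega\in\{0,1\}^E$, such that:
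\begin{enumerate}
\item for each $u$, the value $w_\omega(u)$ depends on at most $D_0$ coordinates of $\omega$;
\item $w_\omega$ is $\kappa$-Lipschitz on the complement of $\bigcup\{U_v:\omega\text{ violates }v\}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:odd}]
{\em Step 1 (Drawing the graph):} Orient the edges. Choose generic points $p_v\in S^2$ and generic great circles $C_v\ni p_v$. For $e=(v,v')$ let $C_e$ be the union of the shortest arc from $p_v$ to $p_{v'}$ and its antipodal arc. By genericity, $\pm p_v$ lies only on $C_v$ and on the curves $C_e$ with $e\ni v$, and any other point lies on at most two curves.

Choose closed, antipodally symmetric neighborhoods $N_v\supset C_v$ and $N_e\supset C_e$. Take them so thin that each point lies in at most $k_0+1$ of them, and $p_v$ lies only in $N_v$ and in the $N_e$ with $e\ni v$. Let $U_v$ consist of two small open discs around $\pm p_v$ that meet none of the other neighborhoods. We take the sets $U_v$ disjoint.

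{\em Step 2 (Vortices):} Complete $p_v$ to an orthonormal basis $(n_v,t_v,p_v)$ with $n_v$ normal to $C_v$. Let $\beta$ be a smooth even bump function with $\beta(0)=1$ and very small support, and let $h_v(u)\in S^1$ be the phase of
\[
\ip{u}{n_v}+i\,\beta(\ip{u}{n_v})\ip{u}{t_v}.
\]
This map is odd, smooth away from $\pm p_v$, and equal to $\pm1$ outside $N_v$. We choose the sign of $t_v$ so that its winding number at $p_v$ is $1$.

For $e=(v,v')$ we also need an even map $h_e$ into $S^1$. It should be smooth away from $\pm p_v,\pm p_{v'}$, equal to $1$ outside $N_e$, and have winding numbers $1$ at $p_v$ and $-1$ at $p_{v'}$. In an oriented complex coordinate $\zeta$ near the arc, take the phase of $(\zeta-p_v)/(\zeta-p_{v'})$. Off the arc this has a single-valued argument, which we cut off to zero. Then extend evenly.

{\em Step 3 (Superposition):} Let $\operatorname{div}_v\omega$ be the sum of $\omega_e$ over edges leaving $v$, minus the sum over edges entering $v$. Put $k_v=1$ if $\omega$ violates $v$, and $k_v=-\operatorname{div}_v\omega$ otherwise. Every $k_v$ is odd, and so is $|V|$. Hence
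\[
w_\omega:=\prod_{e\in E}h_e^{\omega_e}\prod_{v\in V}h_v^{k_v}
\]
is odd. Outside $N_v$ we have $h_v^{k_v}=h_v$, and outside $N_e$ we have $h_e^{\omega_e}=1$. This gives the first property.

On $U_v$ the map depends only on $(\omega_e)_{e\ni v}$. If $\omega$ does not violate $v$, its winding number at $p_v$ is zero. In that case we modify it inside $U_v$ so that it becomes smooth there and remains odd, by a rule that depends only on these coordinates. At a violated vertex we set $w_\omega(\pm p_v)=\pm1$. Now $w_\omega$ is smooth near the compact set in the second property, so it is Lipschitz on that set. There are finitely many $\omega$, so one constant $\kappa$ serves for all.
\end{proof}

\begin{proposition}\label{prop:three}
For $(b,n)=(2,1)$ and every $r$, the set $\Pi_r(\mu,\nu)$ contains a $\kappa_r$-fibered measure for some $\kappa_r<\infty$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:three}]
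Apply Proposition \ref{prop:tseitin} with $D=4rD_0$, and then Lemma \ref{lem:odd}. Let $\gamma_\omega\in\Pi(\mu,\nu)$ be the law of $([u,\xi],[u,w_\omega(u)\xi])$ for uniform $(u,\xi)$. Define the signed measure
\[
\bP:=\pE\big[\gamma_\omega^{\otimes2r}\big].
\]
It has total mass one. Conditions (Sym) and (Mar) are linear identities that hold for each $\gamma_\omega^{\otimes2r}$, so they hold for $\bP$.

[PSD+]: The function $F(\omega)=\int f\,d\gamma_\omega^{\otimes t}$ has degree at most $tD_0$. The function $G(\omega)=\int g\,d\gamma_\omega^{\otimes(2r-2t)}$ is an average of non-negative functions of at most $(2r-2t)D_0$ coordinates each. Each of these is the square of a function of the same coordinates. Thus $F^2G$ is an average of squares of polynomials of degree at most $D$, and $\pE[F^2G]\ge0$. The case $t=0$ also shows that $\bP$ is a probability measure.

[Fibered]: Fix $(u,\xi)$ and $(u',\xi')$, and put $\eta=w_\omega(u)\xi$ and $\eta'=w_\omega(u')\xi'$. Since $w_\omega$ is odd, the left side of \eqref{eq:fibered} is at most $\angle(w_\omega(u),w_\omega(\pm u'))$. So \eqref{eq:fibered} can fail only if $\omega$ violates one of the at most two vertices $v$ for which $U_v$ contains $u$ or $u'$. The sum of these violation indicators, minus the indicator of failure, is a non-negative function of at most $2D_0+2k_0\le D$ coordinates. Hence $\pE$ of the indicator of failure is at most zero. Integrating over the two points shows that failure has $\bP$-probability zero.
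\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}

For the lower bound we use a special case of Petersen's stability theorem. Here $d_{\mathrm{GH}}$ is the Gromov-Hausdorff distance.

\begin{proposition}[\cite{Pet90}]\label{prop:petersen}
There is $\varepsilon_0\in(0,1)$ such that two closed Riemannian $3$-manifolds with injectivity radius at least $\pi$ and with $d_{\mathrm{GH}}<\varepsilon_0$ are homotopy equivalent.
\end{proposition}

We also need a comparison between the two distances, of the type found in \cite{Mem11}.

\begin{lemma}\label{lem:net}
Suppose that all closed $\varepsilon$-balls in $\bbX$ and $\bbY$ have mass at least $\delta$. If $\gwp_{p,1}(\bbX,\bbY)<\delta^2\varepsilon^p/4$, then $d_{\mathrm{GH}}(\cX,\cY)\le7\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Take a coupling $\gamma$ of cost below $\delta^2\varepsilon^p/4$, and maximal families of disjoint closed $\varepsilon$-balls $B_i\subset\cX$ and $B'_j\subset\cY$. The sets $B_i\times\cY$ and $\cX\times B'_j$ have $\gamma$-mass at least $\delta$, and each point lies in at most two of them. Independently draw one point from $\gamma$ conditioned on each set. By Markov's inequality, the expected number of pairs with distortion above $\varepsilon$ is less than one. So some sample has no such pair. Its projections are $3\varepsilon$-dense in $\cX$ and in $\cY$, which gives the claim.
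\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
The upper bounds follow from Proposition \ref{prop:three} and Lemma \ref{lem:fibered}.

The fundamental group of $\cX^{2,1}$ is $\ZZ/2\times\ZZ$. That of $\cY^{2,1}$ is $\ZZ$, because $\cY^{2,1}$ is the quotient of $S^2\times\RR$ by $(u,\phi)\mapsto(-u,\phi+\pi)$. Hence $d_{\mathrm{GH}}\ge\varepsilon_0$ for every $L\ge2$. Balls of radius $\varepsilon=\varepsilon_0/8$ have mass at least $\delta=c/L^2$. Lemma \ref{lem:net} gives $\gw_{p,1}\ge\varepsilon(\delta/2)^{2/p}\ge cL^{-4/p}$.
\end{proof}

\section{The Euclidean Cost}\label{sec:euclid}

The most common choice in applications is $p=q=2$ with Euclidean distances. For even $N\ge2$ and $\Lambda>0$, embed $\cX^{2,1}$ and $\cY^{2,1}$ by
\[
[u,\xi]\mapsto\big(\Lambda\,u\otimes u,\;u^{\otimes N}\otimes\xi\big),\qquad
[u,\eta]\mapsto\big(\Lambda\,u\otimes u,\;u^{\otimes(N+1)}\otimes\eta\big).
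\]
The images are three-dimensional orbits of orthogonal representations of $O(3)\times O(2)$. Let $\bbX_{N,\Lambda}$ and $\bbY_{N,\Lambda}$ denote them with the ambient Euclidean distance and the invariant measure.

\begin{theorem}\label{thm:euclid}
There are constants $c>0$, $C_r$ and $\Lambda_N$ such that, for all $r$, all even $N\ge2$ and all $\Lambda\ge\Lambda_N$,
\[
\gwp^{(r)}_{2,2}(\bbX_{N,\Lambda},\bbY_{N,\Lambda})\le\frac{C_r}{N^2},\qquad
\gwp_{2,2}(\bbX_{N,\Lambda},\bbY_{N,\Lambda})\ge\frac{c\log N}{N^2}.
\]
\end{theorem}

The lower bound rests on a quantitative form of the Borsuk-Ulam theorem.

\begin{lemma}\label{lem:vortex}
Let $M=2N+1$, let $u,u'$ be independent and uniform on $S^2$, and put $t=\ip{u}{u'}$. Every odd measurable $a:S^2\to\RR^2$ with $|a|\le1$ satisfies
\[
\cE(a):=\bbE|t|^M-\bbE\big[t^M\ip{a(u)}{a(u')}\big]\ge\frac{c\log N}{N^2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:vortex}]
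Expand $a=\sum_{\ell\text{ odd}}a_\ell$ in spherical harmonics, and write $\|\cdot\|$ for the $L^2$ norm. The variable $t$ is uniform on $[-1,1]$, so $\bbE|t|^M=1/(M+1)$. By the Funk-Hecke formula, the kernel $t^M$ acts in odd degree $\ell$ by $\lambda_\ell=\int_0^1t^MP_\ell(t)\,dt$, where $P_\ell$ is the Legendre polynomial. These classical integrals satisfy
\[
\lambda_1=\frac1{M+2},\qquad\lambda_{\ell+2}=\frac{M-\ell}{M+\ell+3}\,\lambda_\ell.
\]
Therefore $0\le(M+1)\lambda_\ell\le\exp\big(-\ell(\ell+1)/(4M+4)\big)$, and
\begin{equation}\label{eq:energy}
(M+1)\,\cE(a)\ge1-\|a\|^2+c\sum_\ell\min(1,\ell^2/N)\|a_\ell\|^2.
\end{equation}

For $0<h\le1$ let $a^h=e^{h^2\Delta}a$ be the heat flow of $a$. This map is odd and $(C/h)$-Lipschitz. By the Borsuk-Ulam theorem it has a zero, so $|a^h|\le1/2$ on a cap of measure at least $ch^2$. Since $(1-|a|)^2\le1-|a|^2$, we get
\[
ch^2\le\big\|1-|a^h|\big\|^2\le2\big\|1-|a|\big\|^2+2\|a-a^h\|^2
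\le2(1-\|a\|^2)+C\sum_\ell\min(1,h^4\ell^4)\|a_\ell\|^2.
\]
Divide by $h^2$ and sum over the powers of two in $[N^{-1/2},1]$. We have $\sum_hh^{-2}\le2N$ and $\sum_h\min(h^{-2},h^2\ell^4)\le C\min(N,\ell^2)$. By \eqref{eq:energy}, this yields $c\log N\le CN(M+1)\cE(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euclid}]
Write points of $\cX\times\cY$ as $([u,\xi],[v,\eta])$, and define the kernels
\[
A_\cX=\ip{u}{u'}^2,\quad K_\cX=\ip{u}{u'}^N\ip{\xi}{\xi'},\quad
A_\cY=\ip{v}{v'}^2,\quad K_\cY=\ip{v}{v'}^{N+1}\ip{\eta}{\eta'}.
\]
Both orbits lie on spheres of the same radius. The cost is therefore $4\big(\Lambda^2(A_\cX-A_\cY)+K_\cX-K_\cY\big)^2$.

[Upper bound]: Use the measure from Proposition \ref{prop:three}, under which $A_\cX=A_\cY$. Choose representatives with $t=\ip{u}{u'}\ge0$. By (Mar), $t$ is then uniform on $[0,1]$. By \eqref{eq:fibered},
\[
|K_\cX-K_\cY|\le t^N\big(\kappa_r\angle(u,u')+1-t\big)\le\tfrac\pi2(\kappa_r+1)\,t^N\sqrt{1-t^2}.
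\]
The bound follows from $\int_0^1t^{2N}(1-t^2)\,dt\le1/(2N^2)$.

[Lower bound]: Fix $N$. Given a coupling $\gamma$, view the four kernels as positive semidefinite operators of finite rank on $L^2(\gamma)$. Their non-zero eigenvalues are at most one and do not depend on $\gamma$. Integrating over the circle shows that $A_\cX K_\cX=A_\cY K_\cY=0$. Put $\delta=\|A_\cX-A_\cY\|_{\mathrm{HS}}$. For a constant $C_N$ determined by the smallest non-zero eigenvalues,
\[
\tr(A_\cX K_\cY)\le C_N\tr(A_\cX^2K_\cY^2)=C_N\|(A_\cX-A_\cY)K_\cY\|_{\mathrm{HS}}^2\le C_N\delta^2.
\]
The same bound holds for $\tr(A_\cY K_\cX)$. So the cost of $\gamma$ is at least
\[
4(\Lambda^4-4C_N\Lambda^2)\delta^2+4\|K_\cX-K_\cY\|_{\mathrm{HS}}^2.
\]
The optimal cost stays bounded as $\Lambda\to\infty$, since some couplings have $A_\cX=A_\cY$. Passing to a weak limit of optimal couplings, we obtain a coupling $\gamma$ with $\delta=0$ and
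\[
\liminf_{\Lambda\to\infty}\gwp_{2,2}(\bbX_{N,\Lambda},\bbY_{N,\Lambda})\ge4\|K_\cX-K_\cY\|_{\mathrm{HS}}^2.
\]

Because $\delta=0$, the relation $[u]\mapsto[v]$ on the support of $\gamma$ is an isometry of $\RP^2$. It is induced by an element of $O(3)$, so by symmetry we may assume that it is the identity. Choose the representative $u=v$ with a random sign. Given $u$, both $\xi$ and $\eta$ are uniform on $S^1$. Hence the $2\times2$ matrix $2\,\bbE[\eta\xi^\top\mid u]$ has operator norm at most one, and it is odd in $u$. Its columns $a^{(1)},a^{(2)}$ satisfy the hypotheses of Lemma \ref{lem:vortex}. With $t=\ip{u}{u'}$,
\begin{align*}
\|K_\cX-K_\cY\|_{\mathrm{HS}}^2&=\tfrac12\bbE\big[t^{2N}+t^{2N+2}\big]-\tfrac12\sum_{j=1}^2\bbE\big[t^{2N+1}\ip{a^{(j)}(u)}{a^{(j)}(u')}\big]\\
&\ge\tfrac12\big(\cE(a^{(1)})+\cE(a^{(2)})\big)\ge\frac{c\log N}{N^2}.
\end{align*}
This proves the lower bound for all sufficiently large $\Lambda$.
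\end{proof}

\section{Complex Structures in Odd Dimension}\label{sec:complex}

We now compare the round sphere $S^n$, with uniform measure $\sigma$, to itself. We write $z_i=(\xi_i,\eta_i)$ and $m=n+1$. The optimal couplings are the graphs of orthogonal matrices. For even $n$ such a matrix has a real eigenvector, so it cannot move almost every point by a right angle. The next result determines the level at which the hierarchy detects this.

\begin{theorem}\label{thm:sphere}
Let $n\ge2$ be even. There is $\bP\in\Pi_r(\sigma,\sigma)$ with
\begin{equation}\label{eq:right}
\ip{\xi_1}{\xi_2}=\ip{\eta_1}{\eta_2}\quad\text{and}\quad\ip{\xi_1}{\eta_1}=0\qquad\text{almost surely}
\end{equation}
if and only if $4r\le n$. In particular, for $4r\le n$ level $r$ has an optimal solution whose marginal on $z_1$ is not a mixture of optimal couplings.
\end{theorem}

\subsection{The feasible solution}

For even $m$ one would take Gaussian vectors $\xi_j$ and put $\eta_j=J\xi_j$, with $J$ a random orthogonal complex structure. We interpolate this law in $m$. In this subsection the vectors are not normalized, and $\Gamma(\cdots)$ denotes the real Gram matrix of a list of vectors.

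Let $m\ge2k$. Let $H$ be a random positive definite Hermitian $k\times k$ matrix with density proportional to $\det(H)^{m/2-k}e^{-\tr H/2}$. This is the complex Wishart law with $m/2$ degrees of freedom. For either parity of $m$, its Laplace transform is $\det(I-2\Theta)^{-m/2}$ \cite{FK94}. Take $v_1,\dots,v_k\in\CC^k$ with Hermitian Gram matrix $H$, and an independent, uniformly random real-linear isometric embedding $\iota:\CC^k\to\RR^m$. Let $W_{k,m}$ be the law of
\[
\zeta=(\zeta_1,\dots,\zeta_k),\qquad\zeta_j=(\xi_j,\eta_j):=(\iota(v_j),\iota(iv_j)).
\]
It is invariant under $O(m)$ and under permutations of the pairs. The span of any set of pairs carries an orthogonal complex structure $J$ with $J\xi_j=\eta_j$. For even $m$ we recover the law described above.

Since $\Gamma(\zeta)$ is linear in $H$, there is a function $\psi_k>0$, {\em independent of $m$}, such that
\begin{equation}\label{eq:laplace}
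\bbE\,e^{\tr\Theta\Gamma(\zeta)}=\psi_k(\Theta)^m
\end{equation}
for real symmetric $\Theta$ near zero. Together with $O(m)$-invariance, this determines $W_{k,m}$. Ordinary Gaussian integrals depend on the dimension in the same way.

\begin{lemma}\label{lem:gauss}
Fix $j,l\ge0$. There are functions $\chi>0$ and $\Xi$, analytic near zero and with $\Xi(0)=0$, with the following property. Let $U$ be a Euclidean space with an orthogonal complex structure $J$, let $\bv\in U^j$, and let $\bg\in U^l$ be standard Gaussian. Then
\begin{equation}\label{eq:gauss}
\bbE\,e^{\tr\Theta\Gamma(\bv,J\bv,\bg,J\bg)}=\chi(\Theta)^{\dim U}e^{\tr\Xi(\Theta)\Gamma(\bv,J\bv)}.
\end{equation}
The same holds, with other functions, for $\Gamma(\bv,\bg)$ and $\Gamma(\bv)$ in an arbitrary Euclidean space.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Both sides are multiplicative over $J$-invariant orthogonal decompositions, so it is enough to treat $U=\CC$. There the integral is a constant times the exponential of a quadratic form in $\bv$, and both depend analytically on $\Theta$. The form is invariant under multiplication by unit complex numbers. It is therefore Hermitian, and so it is a linear function of $\Gamma(\bv,J\bv)$. The real case reduces to $U=\RR$ in the same way.
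\end{proof}

\begin{lemma}\label{lem:condition}
Let $j\le k$ and $m\ge2k$. The following procedure generates $W_{k,m}$. Draw the first $j$ pairs from $W_{j,m}$, and let $(U,J)$ be their span with its complex structure. Independently draw a standard Gaussian $\bg\in U^{k-j}$ and $\zeta'\sim W_{k-j,m-2j}$ in $U^\perp$. Take the remaining pairs to be $(\bg_l,J\bg_l)+\zeta'_l$ for $1\le l\le k-j$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:condition}]
Let $\Theta'$ be the block of $\Theta$ that corresponds to the last $k-j$ pairs. Apply \eqref{eq:gauss} in a space of large even dimension. Taking $\bv=0$ gives $\chi(\Theta)=\psi_{k-j}(\Theta')$, and averaging over Gaussian $\bv$ gives $\chi(\Theta)\psi_j(\Xi(\Theta))=\psi_k(\Theta)$. The law produced by the procedure is $O(m)$-invariant, and its Gram matrix has Laplace transform
\[
\chi(\Theta)^{2j}\,\psi_j(\Xi(\Theta))^m\,\psi_{k-j}(\Theta')^{m-2j}=\psi_k(\Theta)^m.\qedhere
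\]
\end{proof}

The key point is that positive semidefiniteness holds in the whole range in which the law is defined.

\begin{lemma}\label{lem:psd}
Let $m\ge4t$, and split $\zeta\sim W_{2t,m}$ into halves $\zeta^A,\zeta^B$ of $t$ pairs each. Then $\bbE[f(\zeta^A)f(\zeta^B)]\ge0$ for all $f\in L^2(W_{t,m})$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:psd}]
{\em Step 1 (Interpolation):} Let $\bv\in(\RR^m)^{2t}$ be standard Gaussian and independent of $\zeta$. For $\Theta,\Theta'$ near zero put
\[
Q_m(\Theta,\Theta'):=\bbE\exp\big(\tr\Theta\Gamma(\bv,\zeta^A)+\tr\Theta'\Gamma(\bv,\zeta^B)\big).
\]
Integrate over $\bv$ using the real case of Lemma \ref{lem:gauss}, and then over $\zeta$ using \eqref{eq:laplace}. This shows that $Q_m^{1/m}$ does not depend on $m$.

For even $m$ we can integrate in the other order. Given $\bv$ and the complex structure on $\RR^m$, the two halves are independent. Apply \eqref{eq:gauss} to each, with $\Theta$ and $\Theta'$ padded by zeros, and then average over $\bv$. We obtain
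\[
Q_m(\Theta,\Theta')=\chi(\Theta)^m\,\chi(\Theta')^m\,\psi_{2t}\big(\Xi(\Theta)+\Xi(\Theta')\big)^m.
\]
This identity therefore holds for every $m\ge4t$. By \eqref{eq:laplace}, its right side equals $\bbE[h_\Theta h_{\Theta'}]$, where $h_\Theta:=\chi(\Theta)^me^{\tr\Xi(\Theta)\Gamma(\zeta)}$.

Let $K$ be a polynomial on symmetric matrices, and let $\partial_K$ be the constant-coefficient differential operator with $\partial_Ke^{\tr\Theta\Gamma}|_{\Theta=0}=K(\Gamma)$. Exponential moments allow us to differentiate under the expectation. Applying $\partial_K$ in both $\Theta$ and $\Theta'$ gives
\begin{equation}\label{eq:square}
\bbE\big[K(\Gamma(\bv,\zeta^A))\,K(\Gamma(\bv,\zeta^B))\big]=\bbE\big[(\partial_Kh_\Theta|_{\Theta=0})^2\big]\ge0.
\end{equation}

{\em Step 2 (Symmetry):} Suppose the claim fails for a polynomial $f$ on $(\RR^m)^{2t}$. Give the polynomials of degree at most $\deg f$ the Gaussian inner product. The form $(f_1,f_2)\mapsto\bbE[f_1(\zeta^A)f_2(\zeta^B)]$ is symmetric and $O(m)$-invariant, so it has an $O(m)$-invariant eigenspace with a negative eigenvalue. Let $(f_l)$ be an orthonormal basis of that eigenspace.

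The polynomial $\sum_lf_l(\bv)f_l(\zeta^A)$ is $O(m)$-invariant. By the first fundamental theorem for the orthogonal group, it equals $K(\Gamma(\bv,\zeta^A))$ for some polynomial $K$. The left side of \eqref{eq:square} is then $\sum_l\bbE[f_l(\zeta^A)f_l(\zeta^B)]<0$, a contradiction.

Finally, polynomials are dense in $L^2(W_{t,m})$ because this law has exponential moments, and the form is continuous on $L^2$ by the Cauchy-Schwarz inequality.
\end{proof}

\begin{proposition}\label{prop:complex}
Let $m\ge4r$ and $\zeta\sim W_{2r,m}$. The pairs $\zeta_1,\dots,\zeta_{2r}$ satisfy {\rm(Sym)} and {\rm(PSD+)}. For every $\theta$, the vector $\xi_1\cos\theta+\eta_1\sin\theta$ is standard Gaussian and independent of $(\zeta_2,\dots,\zeta_{2r})$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:complex}]
Symmetry was noted above.

[PSD+]: Condition on the $j=2r-2t$ pairs that enter $g$, and apply Lemma \ref{lem:condition}. The components in $U$ of the remaining pairs are i.i.d.\ and independent of $\zeta'$. Averaging $f$ over them gives a function $\bar f$ of $t$ pairs in $U^\perp$. The conditional expectation of the product of the two copies of $f$ is $\bbE[\bar f(\zeta'^A)\bar f(\zeta'^B)]$. Since $m-2j\ge4t$, it is non-negative by Lemma \ref{lem:psd}.

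[Marginals]: Condition on $\zeta_2,\dots,\zeta_{2r}$. The component of the vector in $U$ is $e^{\theta J}\bg_1$, which is standard Gaussian. Its component in $U^\perp$ is independent of this and rotation invariant. The squared norm of that component is a $1\times1$ Wishart variable, that is, chi-squared with $\dim U^\perp$ degrees of freedom. So it is also standard Gaussian.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sphere}}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
If $4r\le n$, normalize the vectors in Proposition \ref{prop:complex}. The choices $\theta=0$ and $\theta=\pi/2$ give (Mar), and \eqref{eq:right} holds because $\eta_j=J\xi_j$.

Conversely, let $\bP\in\Pi_r(\sigma,\sigma)$ satisfy \eqref{eq:right}. The form $(F,G)\mapsto\bbE[F(z_1)G(z_2)]$ is positive semidefinite. Let $(h_j)$ be an orthonormal basis of the spherical harmonics of a degree $\ell\ne1$. Since $\xi_1,\xi_2$ are independent and uniform,
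\[
\sum_j\bbE\big[h_j(\xi_1)h_j(\xi_2)\ip{\eta_1}{\eta_2}\big]=\sum_j\bbE\big[h_j(\xi_1)h_j(\xi_2)\ip{\xi_1}{\xi_2}\big]=0.
\]
So each coordinate of $h_j(\xi)\eta$ lies in the kernel of the form, and $\bbE[h_j(\xi_1)\eta_1\mid z_2]=0$. As $\xi_1$ is uniform given $z_2$, it follows that $\bbE[\eta_1\mid\xi_1,z_2]=A\xi_1$ for a matrix $A=A(z_2)$.

The two identities in \eqref{eq:right} now give $A^\top\eta_2=\xi_2$ and $A^\top=-A$. Hence
\[
\bbE\big[\ip{\xi_1}{\eta_2}\ip{\eta_1}{\xi_2}\mid z_2\big]=\tfrac1m\ip{\eta_2}{A^\top\xi_2}=-\tfrac1m.
\]
By (Mar), both $\ip{\xi_1}{\eta_2}^2$ and $\ip{\eta_1}{\xi_2}^2$ have mean $1/m$. Therefore $\ip{\xi_1}{\eta_2}=-\ip{\eta_1}{\xi_2}$ almost surely.

Let $U_j$ be the span of $\xi_1,\eta_1,\dots,\xi_j,\eta_j$. By the identities just established, $\xi_l\mapsto\eta_l$ and $\eta_l\mapsto-\xi_l$ define an isometry of $U_j$ with square $-I$. So $\dim U_j$ is even, and $U_j\ne\RR^m$. By (Mar), $\xi_{j+1}\notin U_j$ almost surely for $j<2r$. Thus $4r=\dim U_{2r}\le n$.
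\end{proof}

\section{Orientability}\label{sec:orient}

Let $b=1$ and let $n$ be even. With $T:=\pi L$, the spaces $\bbX_L^{1,n}$ and $\bbY_L^{1,n}$ are the quotients of the cylinder $\RR\times S^n$ by $(t,\xi)\mapsto(t+T,\xi)$ and by $(t,\eta)\mapsto(t+T,-\eta)$. The first is orientable and the second is not. On this family a finite level does give a bounded ratio, and that level is linear in the dimension.

\begin{theorem}\label{thm:orient}
Let $n\ge2$ be even and let $p\ge2$. Put $\rho_p(L)=L^{-2/p}$ for $p>2$, and $\rho_2(L)=L^{-1}\sqrt{\log L}$.
\begin{enumerate}
\item If $4r\le n$, then $\gw^{(r)}_{p,1}(\bbX_L^{1,n},\bbY_L^{1,n})\le\pi/L$.
\item There are $c,C,L_0$, depending only on $n$ and $p$, such that for $r\ge3n+5$ and $L\ge L_0$,
\[
c\,\rho_p(L)\le\gw^{(r)}_{p,1}(\bbX_L^{1,n},\bbY_L^{1,n})\le\gw_{p,1}(\bbX_L^{1,n},\bbY_L^{1,n})\le C\rho_p(L).
\]
\end{enumerate}
\end{theorem}

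The lower bound in the second part comes from carrying a frame around the circle. Let $e_1,\dots,e_m$ be the standard basis of $\RR^m$, where $m=n+1$. Let $K\ge8$ be an integer and put $s=T/K$. For $i\in\ZZ/K$, the $i$-th {\em window} consists of the following $2m+1$ points of $\cX$:
\[
o_{i,a}=(is,a)\quad\text{for }a\in\{\pm e_1,\dots,\pm e_m\},\qquad o_{i,*}=(is+1,e_1).
\]

\begin{lemma}\label{lem:window}
There are $\varepsilon\in(0,1/2)$ and $s_0$, depending only on $n$, such that the following holds for $s\ge s_0$. Let $z_{i,a}=(x_{i,a},y_{i,a})$ satisfy $d_\cX(x_{i,a},o_{i,a})\le\varepsilon$ for all indices. Then some pair in one window has distortion above $\varepsilon$, or some pair in consecutive windows has distortion above $\varepsilon/s$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:window}]
Suppose not. Put $\delta=\varepsilon+1/s$. Implied constants depend only on $n$, and we take $\delta$ sufficiently small.

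The $y$-points of two consecutive windows form a set of diameter $s+O(1)<T/4$, which lifts isometrically to the cylinder. Lift the windows $0,1,\dots,K$ in succession, and write $(t_{i,a},\eta_{i,a})$ for the lifted points. Window $K$ is a second lift of window $0$. So for some integer $j$,
\[
t_{K,a}=t_{0,a}+jT,\qquad\eta_{K,a}=(-1)^j\eta_{0,a}.
\]
Two points of the cylinder at distance $s+O(1)$ satisfy
\begin{equation}\label{eq:expand}
d\big((t,\eta),(t',\eta')\big)=|t-t'|+\frac{\angle(\eta,\eta')^2}{2s}+O(s^{-2}).
\end{equation}

[Winding]: For fixed $i$, all differences $t_{i+1,a'}-t_{i,a}$ have the same sign $\tau_i$. Applying \eqref{eq:expand} in both spaces gives
\[
\tau_i(t_{i+1,a'}-t_{i,a})=s+\mathbf 1\{a'=*\}-\mathbf 1\{a=*\}+O(\delta).
\]
Put $t_i=t_{i,e_1}$. It follows that $t_{i,a}=t_i+O(\delta)$ for $a\ne*$, and that both $t_{i,*}-t_i$ and $t_{i+1,*}-t_{i+1}$ equal $\tau_i+O(\delta)$. Hence all the $\tau_i$ agree. Summing the steps gives $|j|T=K(s+O(\delta))$, so $j=\pm1$.

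[Orientation]: The distances within a window now give $\angle(\eta_{i,a},\eta_{i,a'})=\angle(a,a')+O(\delta)$ for $a,a'\ne*$. Thus $\eta_{i,-a}=-\eta_{i,a}+O(\delta)$, and the matrix $G_i$ with columns $\eta_{i,e_1},\dots,\eta_{i,e_m}$ is within $O(\delta)$ of an orthogonal matrix. Fix $a=e_l$ and put $\alpha=\angle(\eta_{i,a},\eta_{i+1,a})$. The terms $|t-t'|$ of \eqref{eq:expand} cancel in the alternating sum
\[
\sum_{\lambda,\lambda'=\pm1}\lambda\lambda'\,d_\cY(y_{i,\lambda a},y_{i+1,\lambda'a})=\frac{\alpha^2-(\pi-\alpha)^2+O(\delta)}{s}.
\]
The corresponding sum in $\cX$ is $(-\pi^2+O(\delta))/s$, and the two sums differ by at most $4\varepsilon/s$. So $\alpha=O(\delta)$ and $G_{i+1}=G_i+O(\delta)$. All the determinants $\det G_i$ therefore have the same sign. But $G_K=-G_0$ and $m$ is odd, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:orient}]
[Low levels]: Take the normalized pairs from Proposition \ref{prop:complex}, and independent uniform points $u_j=e^{i\theta_j}\in S^1$. Let $\bP$ be the joint law of
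\[
z_j=\big([u_j,\xi_j],\,[u_j,\xi_j\cos\theta_j+\eta_j\sin\theta_j]\big),\qquad1\le j\le2r.
\]
Proposition \ref{prop:complex} gives (Sym) and (Mar). It also gives (PSD+), once $f$ and $g$ are averaged over the angles. The last coordinate of $z_j$ is $e^{\theta_jJ}\xi_j$. We have $e^{\pi J}=-I$, and $e^{\phi J}$ moves each unit vector by the angle $|\phi|$ when $|\phi|\le\pi$. So $\bP$ is $1$-fibered, and Lemma \ref{lem:fibered} proves the first part.

[High levels]: Let $\bP\in\Pi_r(\mu,\nu)$ with $r\ge3n+5$, so that $2r$ points suffice for three windows. By (Sym) and (Mar), the points $x_j$ are independent under $\bP$, and the conditional law of $(y_j)_{j\in S}$ given all the $x_j$ depends only on $(x_j)_{j\in S}$.

Fix $s=T/K\ge s_0$ with $K\ge8$. Draw independent uniform points in the $\varepsilon$-balls around the $o_{i,a}$. Move all of them by one uniformly random isometry from $(\RR/T\ZZ)\times O(m)$, and call the resulting points $x_{i,a}$. Given these, draw the $y$-points of windows $0$ and $1$ from their conditional law under $\bP$. For $i=1,\dots,K-2$, draw the $y$-points of window $i+1$ from their conditional law under $\bP$ given its $x$-points and all points of windows $0$ and $i$. The joint law of the $x$-points is absolutely continuous, so these conditional laws are defined almost surely.

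By induction, the windows $0,i,i+1$ have the conditional law prescribed by $\bP$. In particular this holds for every two consecutive windows, including $K-1$ and $0$.

Each $x_{i,a}$ has law $\mu$, and an $\varepsilon$-ball has mass at least $c/T$. So any two distinct sampled pairs, in the same window or in consecutive windows, have joint density at most $CT$ with respect to the law of $(z_1,z_2)$ under $\bP$. Let $I(s)$ be the contribution to the cost of $\bP$ from the event that the circle coordinates of $x_1$ and $x_2$ are at a distance in $[s-2,s+2]$. Lemma \ref{lem:window}, a union bound and Markov's inequality give $1\le CKT\,(I(0)+s^pI(s))$. That is,
\begin{equation}\label{eq:scales}
I(0)+s^pI(s)\ge c_0\,s/T^2
\end{equation}
for a constant $c_0=c_0(n,p)>0$.

For $p>2$, take $s\in[s_0,2s_0]$. Then the cost of $\bP$ is at least $c/T^2$.

For $p=2$ we are done if $I(0)\ge c_0T^{1/4}/(2T^2)$. Otherwise \eqref{eq:scales} gives $I(s)\ge c_0/(2sT^2)$ for every admissible $s\ge T^{1/4}$. Consecutive values of $T/K$ below $\sqrt T$ differ by at most one. So for each integer $h$ with $T^{1/4}\le6h\le\sqrt T/2$ we can choose an admissible $s_h\in[6h,6h+1]$. The corresponding events are disjoint, and the cost is at least $\sum_hI(s_h)\ge c\,T^{-2}\log T$.

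[Upper bound for $\gw_{p,1}$]: Match $(t,\xi)$ with $(t,\xi)$ for $0\le t<T$. For two independent points, $v=T-|t-t'|$ has density $2v/T^2$ on $[0,T]$. For large $T$ the distortion vanishes when $v\ge T/2+1$. Otherwise both distances lie in $[s,\sqrt{s^2+\pi^2}]$ with $s=\min(v,T-v)$, so the distortion is at most $C\min(1,1/v)$. The cost is at most
\[
\frac{C}{T^2}\int_0^Tv\min(1,v^{-p})\,dv\le C\rho_p(L)^p.\qedhere
\]
\end{proof}

\section{Concluding Remarks}

For the exponents in Theorems \ref{thm:three} and \ref{thm:euclid}, the convergence theorem of \cite{TNS25b} cannot be strengthened to a constant-factor guarantee at any fixed level, even on homogeneous $3$-manifolds. Nor does any level inherit the topological stability of the Gromov-Hausdorff distance. The two obstructions we studied behave differently. The Borsuk-Ulam obstruction persists at every level in a fixed dimension, whereas in our family the orientability obstruction disappears at a level linear in the dimension.

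\subsection{Future directions}

{\bf The exact level for orientability.} Theorem \ref{thm:sphere} shows that our construction stops exactly at $n/4$. Other feasible solutions could keep the ratio in Theorem \ref{thm:orient} unbounded for longer. We do not know where between $n/4$ and $3n+5$ the transition occurs.

{\bf Other exponents and growing levels.} For geodesic distances, our bound at every level needs $p>4$. Is there a homogeneous family of fixed dimension that defeats every level for $p=1$ or $p=2$? We have also not estimated $\kappa_r$. An upper bound on it would show how quickly the level must grow with $L$.

\end{document}
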